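# The nested double-step scale-SOR iteration method for complex symmetric linear systems and its limiting convergence factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GDSSOR method for $(W+iT)x=b$, with $W$ positive definite and $T$ positive semi-definite, is the successive-overrelaxation (SOR) acceleration of a two-step iteration. It is itself a two-step iteration, so it can be accelerated again, repeatedly, with more storage but no more linear solves per sweep. We determine how far this leads. The infimum of the spectral radius over all depths and all relaxation parameters in $(0,2)$ is $\tanh^2(D/2)$, where $D$ is the hyperbolic distance from $1$ to $\infty$ on the sphere punctured at the block Jacobi eigenvalues. Unless all these eigenvalues vanish, the infimum is strictly below the optimal GDSSOR factor for the same scalings. With complex parameters, the formula holds for every two-step iteration that does not have the eigenvalue $1$. With real parameters, it can fail for non-real spectra. No bound on the depth is given.

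*Keywords:* Complex symmetric linear systems, SOR acceleration, Optimal convergence factor, Hyperbolic metric

*MSC:* 65F10, 30F45, 30C30

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semi-definite, and let $b\in\mathbb C^n$. Many methods for

$$Ax\equiv(W+iT)x=b \tag{1}$$

factorize only real positive definite matrices. Examples are the PMHSS method [1], the preconditioned GSOR method [8], the double-step scale method [17] and the dual-parameter method of [10]. Huang, Wang, Xu and Cui [9] studied the following scheme.

**The GDSS iteration method:** For $\alpha,\beta>0$, alternate the two maps

$$\begin{aligned}\Phi(y)&=(\alpha W+T)^{-1}[i(W-\alpha T)y+(\alpha-i)b],\\ \Psi(x)&=(\beta T+W)^{-1}[i(\beta W-T)x+(1-\beta i)b].\end{aligned}\tag{2}$$

Following Bai, Golub and Ng [2], they treated $x=\Phi(y)$, $y=\Psi(x)$ as one system of doubled size and applied block SOR to it.

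**The GDSSOR iteration method:** For a relaxation parameter $\omega$, compute

$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega\Phi(y^{(k)}),\qquad y^{(k+1)}=(1-\omega)y^{(k)}+\omega\Psi(x^{(k+1)}).\tag{3}$$

Let $M$ be the GDSS iteration matrix and $J$ the block Jacobi matrix of the doubled system. The optimal $\omega$ is found in [9] when the eigenvalues of $J$ are all real or all purely imaginary. In the second case the optimal convergence factor is

$$\frac{\sqrt{1+\rho(M)}-1}{\sqrt{1+\rho(M)}+1}.\tag{4}$$

Now (3) again consists of two half-steps with one solve each. What happens if the construction that led from (2) to (3) is applied to (3), then to the result, and so on?

Classical theory suggests that little can be gained. Optimal SOR puts all eigenvalues on a circle [16], and polynomial acceleration is useless if only that circle is known [15]. We show, however, that for all $\alpha,\beta>0$ the iteration matrices $M_d$ obtained after $d$ accelerations satisfy

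$$\inf_{d\ge0}\ \inf_{\omega_1,\dots,\omega_d\in(0,2)}\rho(M_d)=\tanh^2\frac D2 .\tag{5}$$

Here $D$ is the hyperbolic distance from $1$ to $\infty$ in $\hat{\mathbb C}\setminus\sigma(J)$, and $D=0$ if $J$ has at most two distinct eigenvalues. In the setting of (4), a single SOR acceleration uses only the spectral radius, whereas (5) depends on the whole spectrum.

Conformal maps have long been used to design stationary multistep methods [11], and Eiermann, Niethammer and Varga [4] analysed semi-iterative acceleration of SOR by means of spectral inclusion sets. Periodic parameters are known to exploit spectral gaps [6]. The lower bound in (5) is a Schwarz lemma argument of a familiar kind; see [14] for stationary optimization methods and [3] for the optimality of uniformizing maps in re-expanding power series.

Our contribution is the matching upper bound. Its proof borrows the idea of composing quadratic maps from Koebe's osculation method [5, 7] and from Myrberg's successive opening of real slits [13]. Those algorithms choose both critical values of each map. SOR has only one parameter, and one of its critical values is always the origin. We show that this restricted family suffices, even with real parameters. To our knowledge, repeated SOR acceleration has not been analysed before.

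Section 2 defines the nested method, and Section 3 solves the extremal problem that governs it. Section 4 proves (5). Section 5 treats other two-step methods, Section 6 gives examples, and Section 7 concludes.

We write $\sigma(\cdot)$ and $\rho(\cdot)$ for the spectrum and spectral radius, $\mathbb D$ for the open unit disc, $\hat{\mathbb C}$ for the Riemann sphere, and $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$. For $E\subset\mathbb C$, put $\sqrt E=\{s:s^2\in E\}$. Hyperbolic metrics have curvature $-1$.

## 2. The nested GDSSOR iteration method

A *two-step iteration* is a pair of affine maps $(\Phi_0,\Psi_0)$ on $\mathbb C^n$ with a common fixed point $x^*$. For GDSS these are the maps (2), and $x^*=A^{-1}b$.

**The nested iteration method:** Given nonzero $\omega_1,\dots,\omega_d$, define for $j=1,\dots,d$ and $u,v\in\mathbb C^{2^{j-1}n}$

$$\begin{aligned}\Phi_j(u,v)&=\big((1-\omega_j)u+\omega_j\Phi_{j-1}(v),\ v\big),\\ \Psi_j(u,v)&=\big(u,\ (1-\omega_j)v+\omega_j\Psi_{j-1}(u)\big).\end{aligned}$$

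One sweep applies $\Psi_d\circ\Phi_d$. Its linear part is the iteration matrix $M_d$.

The vector $(x^*,\dots,x^*)$ is fixed by both maps. A sweep evaluates $\Phi_0$ once and $\Psi_0$ once. It needs $O(2^dn)$ further operations and $O(2^dn)$ storage. For the maps (2), depth $d=1$ is GDSSOR.

For $\omega\in\mathbb C\setminus\{0,1\}$ put

$$c=\omega-1,\qquad f_\omega(z)=\frac{(z+c)^2}{\omega^2z},\qquad g_\omega(s)=\frac{s^2+c}{\omega s},$$

so that $g_\omega(s)^2=f_\omega(s^2)$.

**Theorem 2.1.** *If no $\omega_j$ equals $1$, then*

$$\sigma(M_d)=F^{-1}(\sigma(M_0)),\qquad F=f_{\omega_1}\circ\cdots\circ f_{\omega_d}.\tag{6}$$

**Proof.** Let $L_1,L_2$ be the linear parts of $\Phi_{j-1},\Psi_{j-1}$, and write $\omega=\omega_j$. Then $M_{j-1}=L_2L_1$ and

$$M_j=\begin{pmatrix}-cI&\omega L_1\\-c\omega L_2&-cI+\omega^2L_2L_1\end{pmatrix}.$$

A Schur complement gives Young's relation

$$\det(zI-M_j)=\det\big((z+c)^2I-z\omega^2M_{j-1}\big).$$

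Hence $\sigma(M_j)=f_\omega^{-1}(\sigma(M_{j-1}))$. ■

A level with $\omega_j=1$ only adds the eigenvalue $0$, so deleting it cannot increase $\rho(M_d)$. We exclude such levels from now on.

We call a map $F$ as in (6) a *tower*, and allow the identity ($d=0$). A tower is *real* if all its parameters lie in $(0,2)$.

Since $f_\omega(z)=\omega^{-2}(z+2c+c^2/z)$ is a Joukowski map, it has the following properties.

- **(P1)** We have $1-f_\omega(z)=\omega^{-2}(1-z)(1-c^2/z)$. The preimages of $1$ are $1,c^2$, and those of $\infty$ are $0,\infty$.
- **(P2)** The critical values of $f_\omega$ are $0$ and $e=4c/\omega^2$. Those of $g_\omega$ are $\pm\sqrt e$. Each $e\ne0,1$ is obtained from $\omega(e)=2/(1+\sqrt{1-e})$, which lies in $(0,2)$ when $e<1$.
- **(P3)** Let $\omega\in(0,2)$, and let $\Lambda$ be the open interval between $0$ and $e$. Then $f_\omega$ maps $\{|z|>|c|\}\cup\{\infty\}$ conformally onto $\hat{\mathbb C}\setminus\overline\Lambda$, and
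$$f_\omega^{-1}(\overline\Lambda)=\{|z|=|c|\},\quad f_\omega^{-1}(\hat{\mathbb R}\setminus\Lambda)=\hat{\mathbb R},\quad f_\omega^{-1}([1,\infty])=[0,c^2]\cup[1,\infty].$$
- **(P4)** Every quadratic rational map with poles $0,\infty$, a double zero and the fixed point $1$ is some $f_\omega$.

## 3. Convergence analysis of the nested iteration method

For a nonempty compact set $E\subset\mathbb C\setminus\{1\}$, let

$$r(F,E)=\max\{|z|:F(z)\in E\}.$$

Denote its infimum over all towers by $\nu_{\mathbb C}(E)$, and over real towers by $\nu_{\mathbb R}(E)$. A statement about $\nu$ refers to both.

Suppose that $E$ is finite or that $E\subset(-\infty,1)$. Then $\Omega_E=\hat{\mathbb C}\setminus\sqrt E$ is connected, and we define

$$\gamma(E)=\inf\{t\in(0,1):\ \psi(0)=\infty,\ \psi(t)=1\text{ for some holomorphic }\psi:\mathbb D\to\Omega_E\}.\tag{7}$$

If $\sqrt E$ has at least three points, the uniformization theorem and the Schwarz–Pick lemma give $\gamma(E)=\tanh(D/2)$, where $D$ is the hyperbolic distance from $1$ to $\infty$ in $\Omega_E$. Otherwise $\Omega_E$ is covered by $\mathbb C$, and $\gamma(E)=0$.

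The main theorem requires six lemmas.

**Lemma 3.1.**

*(a) If $E\subset E'$, then $\nu(E)\le\nu(E')$.*

*(b) For every tower $F$ (real in the case of $\nu_{\mathbb R}$), $\nu(E)\le\nu(F^{-1}(E))$.*

*(c) For every $\varepsilon>0$ there are such a tower $F$ and an open set $O\supset E$ with $r(F,E')<\nu(E)+\varepsilon$ for all nonempty compact $E'\subset O$.*

**Proof.** Part (a) is clear, and (b) holds because towers are closed under composition. For (c), choose $F$ and $R$ with $r(F,E)<R<\nu(E)+\varepsilon$. Let $O$ be the complement of the compact set $F(\{|z|\ge R\}\cup\{\infty\})$. ■

**Lemma 3.2.** *Let $E$ be finite or contained in $(-\infty,1)$. Every tower satisfies $r(F,E)\ge\gamma(E)^2$. The inequality is strict if $E$ is finite and $E\ne\{0\}$.*

**Proof.** Since $\gamma(E)<1$, we may assume $r(F,E)<1$. The map $G=g_{\omega_1}\circ\cdots\circ g_{\omega_d}$ fixes $1$ and $\infty$, and $G(s)^2=F(s^2)$. If $0<t<1$ and $t^2\ge r(F,E)$, then $\psi(\zeta)=G(t/\zeta)$ is admissible in (7). This proves the inequality.

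Now let $E\neq\{0\}$ be finite, so that $r(F,E)>0$, and suppose that equality holds. Then $\Omega_E$ is hyperbolic. Take $t=\gamma(E)$ and lift $\psi$ through a universal covering $\mathbb D\to\Omega_E$ that sends $0$ to $\infty$. The lift fixing $0$ sends $t$ to a point of modulus at least $t$, so it is a rotation. Thus the rational function $\psi$ is a universal covering. This is impossible, since the universal covering of $\Omega_E$ has infinitely many sheets. ■

For $p\ne1$ let $\ell_p(z)=p+(1-p)z$. These maps form the group of affine maps fixing $1$. The next lemma uses many levels with $\omega_j$ close to $1$ to move the origin along a connected part of $E$.

**Lemma 3.3.** *Suppose that $0$ and $p$ lie in one connected component of $E$. Then $\nu_{\mathbb C}(E)=\nu_{\mathbb C}(\ell_p^{-1}(E))$. If $E\subset(-\infty,1)$, the same holds for $\nu_{\mathbb R}$.*

**Proof.** Assume $p\neq0$. The hypothesis is symmetric between $E$ and $E'=\ell_p^{-1}(E)$, so it suffices to prove $\nu(E)\le\nu(E')$.

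Fix $\varepsilon>0$ and take a neighbourhood $O$ of $E'$ from Lemma 3.1(c). We may assume that $O$ is bounded and $1\notin O$. Join $0$ to $p$ in the open set $\ell_p(O)$ by a simple polygonal path $p(\theta)$, $0\le\theta\le1$, of constant speed. In the real case use the straight segment. Put $P(\theta)=1-p(\theta)$.

By compactness, there is $\delta\in(0,1/2)$ such that

$$\operatorname{dist}\big(1-(1-y)w,\ E\cup p([0,1])\big)\ge\delta\quad\text{if } y\in\mathbb C\setminus\ell_p(O),\ |w-1|\le\delta.\tag{8}$$

For large $m$, choose $\omega_j$ close to $1$ with

$$\omega_j^{-2}=\frac{P(j/m)}{P((j-1)/m)},\qquad j=1,\dots,m.$$

Then $c_j=\omega_j-1=O(1/m)$ uniformly in $j$. In the real case the corresponding tower $F_m$ is real.

Let $z\in\mathbb C\setminus O$ and $y=\ell_p(z)$. Put $z_m=z$ and $z_{j-1}=f_{\omega_j}(z_j)$. By (P1),

$$z_j=\frac{1-(1-y)w_j-p(j/m)}{P(j/m)},\qquad w_j=\prod_{l>j}\Big(1-\frac{c_l^2}{z_l}\Big).\tag{9}$$

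Set $\delta'=\delta/\max|P|$. If $|z_l|\ge\delta'$ for all $l>j$, then

$$|w_j-1|\le\exp\Big(\sum_{l=1}^m|c_l|^2/\delta'\Big)-1\le\delta$$

once $m$ is large, independently of $z$ and $j$. Then (8) and (9) give $|z_j|\ge\delta'$. By downward induction, $|w_0-1|\le\delta$, and so $F_m(z)=1-(1-y)w_0\notin E$.

Thus $F_m^{-1}(E)\subset O$, and Lemma 3.1 gives $\nu(E)\le\nu(E')+\varepsilon$. ■

The following classical result is needed only for complex parameters.

**Lemma 3.4** (Koebe's osculation method; [7, Chapter 16]). *Let $U_0\subsetneq\mathbb D$ be a simply connected domain containing $0$. There are simply connected domains $U_k\subset\mathbb D$ containing $0$, and Blaschke products $B_k$ of degree two with $B_k(0)=0$, such that:*

- *$B_k$ maps $U_k$ conformally onto $U_{k-1}$ and has no critical value in $U_{k-1}$;*
- *$U_k\supset\{|w|<R_k\}$, where $R_k\to1$.*

**Lemma 3.5.** *Let $K\subset\mathbb C\setminus\{1\}$ be a compact Jordan arc containing $0$. Let $h$ map $\hat{\mathbb C}\setminus K$ conformally onto $\mathbb D$ with $h(\infty)=0$. Then $\nu_{\mathbb C}(K)\le|h(1)|$. If $K=[a,a']\subset(-\infty,1)$, then*

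$$\nu_{\mathbb R}(K)\le|h(1)|=\frac{\sqrt{1-a}-\sqrt{1-a'}}{\sqrt{1-a}+\sqrt{1-a'}}.\tag{10}$$

**Proof.** In the real case, $\ell_a^{-1}(K)=[0,e]$ with $e=(a'-a)/(1-a)$. Take $\omega=\omega(e)$. Lemmas 3.3 and 3.1(b), together with (P3), give $\nu_{\mathbb R}(K)\le c$. The map $\ell_a\circ f_\omega$ takes the exterior of $|z|=c$ conformally onto $\hat{\mathbb C}\setminus K$ and fixes $1$ and $\infty$. Hence $|h(1)|=c$, which is the quotient in (10).

In the complex case, fix $R$ with $|h(1)|<R<1$ and let $K_0=\hat{\mathbb C}\setminus h^{-1}(R\mathbb D)$. This set contains $K$ in its interior. So for small $w_0>0$, the domain $U_0=\{w_0/z:z\notin K_0\}$ satisfies the hypothesis of Lemma 3.4. Define $w_k\in U_k$ by $B_k(w_k)=w_{k-1}$, and put

$$K_k=\{w_k/w:w\in\hat{\mathbb C}\setminus U_k\},\qquad Q_k(z)=\frac{w_{k-1}}{B_k(w_k/z)}.$$

Each $K_k$ is compact and connected, and contains $0$ but not $1$.

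The quadratic map $Q_k$ fixes $1$ and $\infty$ and maps the complement of $K_k$ bijectively onto that of $K_{k-1}$. It has a critical value $p\in K_{k-1}$, and its second pole $q$ lies in $K_k$. By (P4), $\ell_p^{-1}\circ Q_k\circ\ell_q$ is some $f_\omega$. Since $Q_k^{-1}(K_{k-1})\subset K_k$, Lemmas 3.1 and 3.3 give

$$\nu_{\mathbb C}(K_{k-1})=\nu_{\mathbb C}(\ell_p^{-1}(K_{k-1}))\le\nu_{\mathbb C}(\ell_q^{-1}(K_k))=\nu_{\mathbb C}(K_k).$$

There is a conformal map $\mathbb D\to U_k$ that fixes $0$ and sends $h(1)/R$ to $w_k$. The Schwarz lemma gives $|w_k|\le|h(1)|/R$. Therefore

$$\nu_{\mathbb C}(K)\le\max_{z\in K_k}|z|\le\frac{|h(1)|}{RR_k}.$$

Let $k\to\infty$ and then $R\to1$. ■

We now come to the main step, which removes the gaps in the spectrum. Fix $t\in(0,1)$. A *configuration* consists of a Jordan curve $\Gamma\subset\hat{\mathbb C}$ through $0$ and $\infty$ and a meromorphic function $\phi$ on $\mathbb D$ such that:

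1. $\phi(0)=\infty$, $\phi(t)=1$, and all zeros and poles of $\phi$ have even order;
2. the set $K=\Gamma\setminus\phi(\mathbb D)$ is nonempty;
3. the number $N$ of connected components of $\phi^{-1}(\Gamma\setminus\{0,\infty\})$ is finite.

The set $K$ is a compact subset of $\mathbb C\setminus\{1\}$. We call the configuration *real* if $\Gamma=\hat{\mathbb R}$ and $\phi([0,t])=[1,\infty]$. In that case $K\subset(-\infty,1)$.

**Lemma 3.6.** *Every configuration satisfies $\nu_{\mathbb C}(K)\le t^2$. Every real configuration satisfies $\nu_{\mathbb R}(K)\le t^2$.*

**Proof.** We prove both statements by strong induction on $N$.

The components of $\Gamma\setminus K$ are open arcs, which we call gaps. Each of the $N$ components in condition 3 is mapped into a single gap, and every gap receives at least one. So there are finitely many gaps, and $K$ is a finite union of points and closed arcs.

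*Step 1: the terminal case.* Suppose that $K$ is connected and contains $0$. If $K=\{0\}$, then $\nu(K)=0$. Otherwise take $h$ from Lemma 3.5. The map $h\circ\phi:\mathbb D\to\mathbb D$ vanishes to order at least two at $0$. The Schwarz lemma gives $|h(1)|\le t^2$, and Lemma 3.5 finishes this case.

In all other cases we construct a configuration with smaller $N$.

*Step 2: moving the origin to a gap.* We arrange that $\Gamma\setminus(K\cup\{\infty\})$ contains an open arc $\Lambda$ with endpoints $0$ and $e$, where $e\in K\setminus\{0\}$.

If $0\notin K$, one of the two arcs of $\Gamma$ from $0$ to $\infty$ meets $K$. Take $e$ to be its first point in $K$.

If $0\in K$, then $K$ is disconnected. The component containing $0$ borders two different gaps, and one of them does not contain $\infty$. Let $p$ be the endpoint of that gap in this component. Replace $(\phi,\Gamma)$ by $(\ell_p^{-1}\circ\phi,\ \ell_p^{-1}(\Gamma))$. Since $\phi$ omits both $0$ and $p$, this is a configuration with the same $N$, and it is real if the original was. By Lemma 3.3, $\nu(K)$ is unchanged. The image of the chosen gap is the required arc $\Lambda$.

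*Step 3: lifting through one SOR level.* Let $\omega=\omega(e)$. By condition 1, $\phi=\psi^2$ for a meromorphic function $\psi$ on $\mathbb D$. This function omits $\pm\sqrt e$, and $g_\omega$ is an unbranched covering over the complement of these two points. So $\psi=g_\omega\circ\tilde\psi$ for a meromorphic $\tilde\psi$ with $\tilde\psi(0)=\infty$.

Put $\tilde\phi=\tilde\psi^2$. Its zeros and poles have even order, and

$$f_\omega\circ\tilde\phi=\phi,\qquad\tilde\phi(t)\in\{1,c^2\}.$$

In the real case, (P3) and connectedness give $\tilde\phi([0,t])=[1,\infty]$ and $\tilde\phi(t)=1$. In the complex case, if $\tilde\phi(t)=c^2$, replace $\omega$ by $1+1/c$ and $\tilde\phi$ by $\tilde\phi/c^2$. This is allowed because $f_{1+1/c}(z)=f_{1+c}(c^2z)$. Thus $\tilde\phi$ satisfies condition 1 in both cases.

Let $\tilde\Gamma=f_\omega^{-1}(\Gamma\setminus\Lambda)$. The arc $\Gamma\setminus\Lambda$ joins the two critical values of $f_\omega$, and $f_\omega$ is the squaring map up to Möbius changes of coordinates. So $\tilde\Gamma$ is a Jordan curve. It contains $f_\omega^{-1}(\infty)=\{0,\infty\}$, and in the real case it equals $\hat{\mathbb R}$ by (P3).

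The set $\tilde K=\tilde\Gamma\setminus\tilde\phi(\mathbb D)$ contains $f_\omega^{-1}(K)$. Hence it is nonempty, and

$$\nu(K)\le\nu(\tilde K).\tag{11}$$

*Step 4: counting components.* We have

$$\tilde\phi^{-1}(\tilde\Gamma\setminus\{0,\infty\})=Y\cup\phi^{-1}(0),\qquad Y=\phi^{-1}\big(\Gamma\setminus(\Lambda\cup\{0,\infty\})\big).$$

The function $\phi$ omits $e$, and $\Lambda$ is open and closed in $\Gamma\setminus\{0,e,\infty\}$. So $\phi^{-1}(\Lambda)$ is a union of some of the original $N$ components. It is nonempty because $\Lambda\subset\phi(\mathbb D)$. Thus $Y$ has at most $N-1$ components.

Since $\phi$ is an open map, each of its zeros lies in the closure of $Y$, and hence in the closure of one of these components. Adding the zeros therefore creates no new component.

So $(\tilde\phi,\tilde\Gamma)$ is a configuration with at most $N-1$ components, real if $(\phi,\Gamma)$ was. The induction hypothesis and (11) complete the proof. ■

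**Theorem 3.1.**

*(a) If $E\subset(-\infty,1)$ is nonempty and compact, then $\nu_{\mathbb R}(E)=\nu_{\mathbb C}(E)=\gamma(E)^2$.*

*(b) If $E\subset\mathbb C\setminus\{1\}$ is nonempty and finite, then $\nu_{\mathbb C}(E)=\gamma(E)^2$.*

**Proof.** The lower bounds follow from Lemma 3.2.

For the upper bounds, choose a curve $\Gamma$ through $E\cup\{0,\infty\}$. In case (a) take $\hat{\mathbb R}$. In case (b) choose a line through $0$ onto which the points of $E\cup\{0\}$ have distinct projections. Take a piecewise linear graph over this line that passes through these points and agrees with the line outside a bounded set.

Let $\psi$ be admissible in (7), with $\psi(t_0)=1$, and let $t_0<R<1$. Put

$$\phi(\zeta)=\psi(R\zeta)^2,\qquad t=t_0/R.$$

Conditions 1 and 2 hold, and $K\supset E$.

To check condition 3, note that $\phi$ is meromorphic and nonconstant near $\overline{\mathbb D}$. Near any point $\zeta_0$, either $\phi-\phi(\zeta_0)$ or $1/\phi$ is a power of a local coordinate, and $\Gamma$ consists locally of two straight rays. So $\phi^{-1}(\Gamma)\cap\overline{\mathbb D}$ is covered by finitely many compact analytic arcs contained in $\phi^{-1}(\Gamma)$. Each arc either lies on the unit circle or meets it in a finite set, and each contains finitely many zeros and poles. Hence $N<\infty$.

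Lemma 3.6 gives $\nu_{\mathbb C}(E)\le(t_0/R)^2$. Letting $R\to1$ and $t_0\to\gamma(E)$ proves both statements about $\nu_{\mathbb C}$.

For $\nu_{\mathbb R}$, the same argument applies once we find an admissible $\psi$ with $t_0=\gamma(E)$ and $\psi([0,t_0])=[1,\infty]$.

Suppose first that $\sqrt E$ has at least three points. Let $\psi:\mathbb D\to\Omega_E$ be the universal covering with $\psi(0)=\infty$ and $(1/\psi)'(0)>0$. By uniqueness, $\psi$ commutes with conjugation. So the lift of the ray from $\infty$ to $1$ that starts at $0$ is a real segment $[0,t_0]$.

We claim that this ray is a shortest path. The reflections in the two axes are isometries of $\Omega_E$. Hence the folding $x+iy\mapsto|x|+i|y|$ turns any path from $\infty$ to $1$ into a path of the same length in the closed first quadrant, including $\infty$. Since $\sqrt E$ lies on the axes, that quadrant minus $\sqrt E$ is a closed topological disc with some boundary points removed, and is simply connected. The folded path is therefore homotopic to the ray, and its length is at least the distance from $0$ to $t_0$ in $\mathbb D$. This proves $t_0=\gamma(E)$.

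If $\sqrt E$ has at most two points, then $E=\{e\}$ and $\gamma(E)=0$. The case $e=0$ is trivial. Otherwise $f_{\omega(e)}^{-1}(E)$ is the single point $e/(1+\sqrt{1-e})^2$. Repeating this step gives a sequence tending to $0$, so $\nu_{\mathbb R}(E)=0$. ■

## 4. The limiting convergence factor of the nested GDSSOR iteration method

**Theorem 4.1.** *Let $W$ be real symmetric positive definite, $T$ real symmetric positive semi-definite, and $\alpha,\beta>0$. Then (5) holds, and allowing complex relaxation parameters does not lower the infimum. If $\rho(M)>0$, the infimum is not attained at any finite depth, and it is strictly smaller than the optimal GDSSOR factor for the same $\alpha,\beta$.*

**Proof.** Simultaneous diagonalization of $W$ and $T$ shows, as in [9, Lemma 3.3], that the eigenvalues of $M$ are

$$\lambda(\mu)=\frac{(\mu-\beta)(1-\alpha\mu)}{(1+\beta\mu)(\alpha+\mu)}=1-\frac{(\alpha+\beta)(1+\mu^2)}{(1+\beta\mu)(\alpha+\mu)},\qquad\mu\in\sigma(W^{-1}T).\tag{12}$$

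Since $\mu\ge0$, we have $\sigma(M)\subset(-\infty,1)$. Also $\det(sI-J)=\det(s^2I-M)$, so $\sigma(J)=\sqrt{\sigma(M)}$. Theorems 2.1 and 3.1(a) give the value of the infimum, and Lemma 3.2 shows that it is not attained.

At depth one, $\rho(M_1)$ is continuous in $\omega$ and at least $|\omega-1|$. Its infimum over $(0,2)$ is therefore either attained or at least $1$. In both cases it exceeds $\tanh^2(D/2)$. ■

The theorem does not assume that GDSS converges, and it allows $J$ to have real and imaginary eigenvalues together. The next result shows that one choice of parameters serves a whole family of systems.

**Theorem 4.2.** *Let $E\subset(-\infty,1)$ be nonempty and compact, and let $\varepsilon>0$. There are a depth $d$, parameters $\omega_j\in(0,2)$ and an open set $O\supset E$ such that $\rho(M_d)<\gamma(E)^2+\varepsilon$ whenever $\sigma(M)\subset O$, for every $n$. If $[-q,p]$ is the convex hull of $E\cup\{0\}$, then*

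$$\gamma(E)^2\le\frac{\sqrt{1+q}-\sqrt{1-p}}{\sqrt{1+q}+\sqrt{1-p}},\tag{13}$$

*and the inequality is strict if $E\ne[-q,p]$.*

**Proof.** The first statement follows from Theorems 2.1 and 3.1(a) and Lemma 3.1(c). Inequality (13) is trivial for $E=\{0\}$, and otherwise follows from (10) and monotonicity.

If $E\ne[-q,p]$, then $\Omega_E$ strictly contains the hyperbolic domain $\Omega_{[-q,p]}$. Either $\gamma(E)=0$, or the hyperbolic density of $\Omega_E$ is strictly smaller at every point of $\Omega_{[-q,p]}$. In both cases $\gamma(E)<\gamma([-q,p])$. ■

The right side of (13) is the asymptotic factor of Chebyshev acceleration of GDSS on $[-q,p]$. For $p=0$ and $q=\rho(M)$ it is (4).

**Remark 4.1.** Write the block Jacobi iteration as $u\mapsto Ju+\hat b$, and consider any convergent stationary scheme

$$u^{(j+1)}=\sum_{l=0}^{k-1}\big[a_l(Ju^{(j-l)}+\hat b)+a_l'u^{(j-l)}\big],\qquad\sum_l(a_l+a_l')=1.$$

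Convergence forces $\sum_la_l\neq0$, so the rational function

$$G(s)=\frac{s^k-\sum_la'_ls^{k-1-l}}{\sum_la_ls^{k-1-l}}$$

fixes $1$ and $\infty$. Every $s$ with $G(s)\in\sigma(J)$ is an eigenvalue of the scheme. The proof of Lemma 3.2 shows that its convergence factor is at least $\tanh(D/2)$. In the limit, half a sweep of the nested method is therefore at least as effective as a step of any such scheme.

## 5. Nested SOR acceleration of other two-step methods

**Theorem 5.1.** *Let $M_0$ be the iteration matrix of any two-step iteration, with $1\notin\sigma(M_0)$.*

*(a) The infimum of $\rho(M_d)$ over all depths and nonzero complex parameters is $\gamma(\sigma(M_0))^2<1$.*

*(b) If all parameters are real, then at every depth*

$$\rho(M_d)\ge\max_{\lambda\in\sigma(M_0)}\frac{|\operatorname{Im}\lambda|}{|1-\lambda|}.$$

**Proof.** Part (a) follows from Theorems 2.1 and 3.1(b).

For (b), let $\operatorname{Im}\lambda>0$; the other half-plane is symmetric. For real $\omega$, the two solutions of $f_\omega(z)=\lambda$ have product $c^2$ and satisfy

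$$\omega^2\operatorname{Im}\lambda=(1-c^2/|z|^2)\operatorname{Im}z.$$

So one solution has $|z|>|c|$ and $\operatorname{Im}z>0$. For this solution, $\arg(1-z)\in(-\pi,0)$ and $\arg(1-c^2/z)\in(0,\pi)$. By (P1),

$$\arg(1-z)<\arg(1-\lambda)<0.$$

By induction, $M_d$ has an eigenvalue $z$ with $|\arg(1-z)|\ge\vartheta:=|\arg(1-\lambda)|$. Every such point satisfies $|z|\ge\sin\vartheta$. ■

**Remark 5.1.** The PMHSS method [1] with $V=W$ and $\alpha=1$ has the eigenvalues $(1+i)(1-i\mu)/(2+2\mu)$. If $T$ is singular, its spectral radius $1/\sqrt2$ is attained at $\lambda=(1+i)/2$. By part (b), no real nesting improves this factor. By part (a) and Lemma 3.2, some complex nesting does. The reality of the GDSS spectrum is thus essential in Theorem 4.1.

## 6. Examples

The numbers below are rounded values of closed formulas, not measurements from running the iteration.

**Example 6.1.** Let $W=I$ and $T=\operatorname{diag}(0,1/\sqrt3,\sqrt3)$. The quasi-optimal scalings of [9] are $\alpha=\sqrt3$ and $\beta=1/\sqrt3$. By (12), $\sigma(M)=\{-q,0\}$ with $q=1/3$.

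The map $s\mapsto(1+i\sqrt q/s)/2$ takes $\hat{\mathbb C}\setminus\sigma(J)$ onto $\mathbb C\setminus\{0,1\}$. It takes the ray from $\infty$ to $1$, which is a shortest path, to the segment from $1/2$ to $m=(1+i\sqrt q)/2$.

The modular covering of $\mathbb C\setminus\{0,1\}$ by the upper half-plane has the local inverse $i\mathbf K(1-m)/\mathbf K(m)$, where $\mathbf K(m)=\int_0^{\pi/2}(1-m\sin^2\theta)^{-1/2}d\theta$ [12]. Since $1-m=\bar m$, we obtain

$$\tanh^2\frac D2=\left(\frac{\operatorname{Im}\mathbf K(m)}{\operatorname{Re}\mathbf K(m)}\right)^2\approx0.0150.$$

Shallow nestings already improve on GDSSOR. Let $p_j$ and $-q_j$ be the extreme eigenvalues of $M_j$. The choice $\omega_1=\omega(-1/3)$ gives $\sigma(M_1)=\{\pm(7-4\sqrt3)\}$. For $1<j<d$ take $\omega_j=\omega(p_{j-1})$. The spectrum stays real with a single positive point, and

$$p_j=\omega_j-1,\qquad\sqrt{q_j}=\tfrac12\omega_j\big(\sqrt{q_{j-1}}+\sqrt{p_{j-1}+q_{j-1}}\big).$$

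Finally take $\omega_d=\omega(p_{d-1}-q_{d-1})$, which gives $\rho(M_d)=\tfrac14\omega_d^2(\sqrt{p_{d-1}}+\sqrt{q_{d-1}})^2$.

Table 1: Spectral radii for Example 6.1, evaluated at the unrounded parameters.

| Depth | Parameters | Spectral radius |
|---|---|---|
| 0 (GDSS) | none | 0.3333 |
| 1 (optimal GDSSOR) | 0.9282 | 0.0718 |
| 3 | 0.9282, 1.0186, 0.9785 | 0.0520 |
| 4 | 0.9282, 1.0186, 1.0047, 0.9730 | 0.0404 |
| 5 | 0.9282, 1.0186, 1.0047, 1.0012, 0.9716 | 0.0346 |
| Infimum over all nestings | not attained | 0.0150 |

We do not claim that this simple family is optimal at its depths or that it approaches the infimum.

**Example 6.2.** In the Helmholtz problem of [9, Example 6.2], $W=L_h+\sigma_1I$ and $T=\sigma_2I$, where $L_h$ is the five-point negative Dirichlet Laplacian on the unit square. Fix $\sigma_1\ge0$, $\sigma_2>0$ and positive scalings with $\alpha\beta=1$.

The eigenvalue of $L_h$ with indices $j,k$ is at least $4(j^2+k^2)$ and tends to $\pi^2(j^2+k^2)$ as $h\to0$. By (12), $\sigma(M)$ converges in the Hausdorff metric to

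$$E=\{\lambda(0)\}\cup\Big\{\lambda\Big(\frac{\sigma_2}{\sigma_1+\pi^2(j^2+k^2)}\Big):j,k\ge1\Big\}\subset(-\infty,0].$$

This compact set is countably infinite, so (13) is strict. By Theorem 4.2, one fixed depth and one fixed list of real parameters beat the optimal GDSSOR factor (4) by a fixed margin on all sufficiently fine meshes.

## 7. Conclusions

The SOR acceleration that produces GDSSOR can be repeated without adding linear solves to a sweep. For the systems (1), the infimum of the resulting convergence factors is $\tanh^2(D/2)$, and parameters in $(0,2)$ suffice to approach it. For general two-step iterations without the eigenvalue $1$, complex parameters give the same formula, while real parameters may give no improvement.

These results concern asymptotic factors of stationary iterations in exact arithmetic. The parameters require spectral information, the storage doubles at each level, and no advantage over Krylov methods is claimed. How fast the best factor at depth $d$ approaches its limit remains open.
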